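# Fold-Tree: Round-Optimal Range Queries for Piecewise Linear Distributions under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

PriPL-Tree answers range queries under local differential privacy (LDP) in two rounds of data collection. The first round finds a piecewise linear (PL) shape, and the second estimates a tree built on that shape. We ask what the second round is worth, and whether a third would help. Consider distributions with $K$ linear pieces on a domain of size $d$, where $\log_2 d\le K\le\operatorname{polylog}d$. We prove that answering all ranges within error $\alpha\le d^{-1/2}$ in a fixed number $r$ of rounds takes

$$\Theta\!\left(\frac{(\log d)^{\,2+1/(2^r-1)}}{\alpha^2\epsilon^2}\right)$$

users. The exponent is $3$ for one round, $7/3$ for two and $15/7$ for three, so no constant number of rounds is optimal. The upper bound is attained by Fold-Tree, a protocol that deletes most bits of each value, solves the shorter problem recursively, and uses the solution to recover the missing bits. The lower bound holds even if users answer in several rounds.

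## 1 Introduction

Under LDP, a data collector sees only randomized reports. One of its basic tasks is to estimate the frequency of every range of an ordered domain. The standard solution queries all users at once and estimates the levels of a dyadic tree [2].

Wang, Ye, Hu and Meng [1] observed that many distributions are described well by a few line segments. Their PriPL-Tree spends one group of users on locating the breakpoints, and a second group on a tree whose leaves are the segments. They bound the noise at the nodes in terms of $K$ rather than $d$. The error inside a leaf depends on how well the breakpoints were found, and they give no worst-case bound for it.

This design raises a question: **is two the right number of rounds?** Nearby results suggest that rounds may not matter at all. For the integrated squared error of a smooth distribution function, one round is already optimal [6].

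We show that for the worst range, every additional round matters. Let $L=\log_2 d$ and $\gamma_r=1/(2^r-1)$. Up to constant factors, the number of users is $1/(\alpha^2\epsilon^2)$ times the following.

| Rounds | 1 | 2 | 3 | 4 | $r$ |
|---|---|---|---|---|---|
| PL, $L\le K\le L^{O(1)}$ | $L^3$ | $L^{7/3}$ | $L^{15/7}$ | $L^{31/15}$ | $L^{2+\gamma_r}$ |
| Arbitrary distributions | $L^3$ | $L^3$ | $L^3$ | $L^3$ | $L^3$ |

Thus the PL assumption gives no saving without interaction, and interaction gives none without an assumption. The regime $K\ge L$ includes the default of [1], which allows 32 segments on 1024 buckets.

Our contributions are:

- **An optimal protocol.** Fold-Tree attains $L^{2+\gamma_r}$ with no additional $\log\log d$ factor. It needs the data to be PL only up to $\ell_1$ distance $K\alpha$.
- **A matching lower bound.** No $r$-round protocol does better. In particular, no choice of fitting method, tree or post-processing takes a two-round design below $L^{7/3}$.
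- **The number of useful rounds.** About $\log_2\log\log d$ rounds are necessary and sufficient to bring the cost down to $L^2(\log L)^{O(1)}$.

Section 2 defines the problem. Section 3 presents Fold-Tree, and Section 4 gives the lower bound. Sections 5 and 6 review related work and conclude. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Local Differential Privacy (LDP)

In each round of a protocol, the collector issues instructions that depend on public randomness and all earlier messages. The users then reply simultaneously, using independent private randomness. For ease of notation, messages are discrete.

Fix a partial or complete transcript and a user. Let $k(u)$ be the probability that this user, holding value $u$, would give the recorded replies to the recorded instructions.

**Definition ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if $k(u)\le e^\epsilon k(u')$ for all users, transcripts and values $u,u'$.

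We assume $0<\epsilon\le1$ throughout.

**Optimal Unary Encoding (OUE) [3].** Given a labeling of the domain, each user sends one independent bit per label. The bit for the user's own label is 1 with probability $1/2$, and every other bit is 1 with probability $1/(e^\epsilon+1)$. This is $\epsilon$-LDP.

A *histogram of cost* $T\ge1$ runs OUE on $O(T/\epsilon^2)$ fresh users and debiases the counts. By Hoeffding's lemma, the error for each label is centered and sub-Gaussian with variance proxy $1/T$. A union bound gives:

> **(H)** The masses of $Y$ labels can all be estimated within $b$, except with probability $e^{-t}$, at cost $O((\log Y+t)/b^2)$.

### 2.2 Problem Definition

The domain is $\{0,\dots,d-1\}$, identified with $\{0,1\}^L$. The users hold independent samples from a distribution $p$. Let $\mathcal P_K$ be the set of distributions whose mass function is affine on each of at most $K$ ranges partitioning the domain. The breakpoints are unknown, and continuity is not required.

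Let $N_r$ be the least number of users for which some $r$-round $\epsilon$-LDP protocol has the following guarantee. For every $p\in\mathcal P_K$, with probability at least $2/3$, it estimates the masses of all ranges within $\alpha$.

A binary string $w$ also denotes the set of values that extend it. We write $v\preceq w$ when $v$ is a prefix of $w$. For a real function $h$ on the domain, $h(S)=\sum_{u\in S}h(u)$ and $|h|(S)=\sum_{u\in S}|h(u)|$.

### 2.3 Existing Methods

The hierarchical tree [2] takes one histogram for each prefix length. We need it in a slightly more general form. Let some of the $L$ bit positions be *marked*, and define

$$\Phi(w)=\sum_{\substack{l\le|w|,\ l\text{ marked}\\ w_l=1}}h(w_{<l}0).\tag{1}$$

If $h=p$ and all positions are marked, then $\Phi(w)$ is the mass to the left of $w$. In general, for $v\preceq w$ we have $\Phi(w)-\Phi(v)=h(S(v,w))$. Here $S(v,w)\subseteq v$ is the disjoint union of those sets in (1) with $l>|v|$.

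The estimate of $\Phi(w)$ adds at most $L$ independent errors. Splitting the cost equally among the levels gives:

> **(T)** On a set of at most $Y$ strings, $\Phi$ can be estimated within $b$, except with probability $e^{-t}$, at cost $O(L^2(\log Y+t)/b^2)$. The reports can be collected in round 1. The set can be chosen later, provided it is independent of those reports.

Taking all strings gives $N_1=O(L^3/(\alpha^2\epsilon^2))$. We know of no earlier improvement for $\mathcal P_K$ in our parameter range, with any number of rounds.

### 2.4 Observations and Challenges

Two observations guide the design.

**(1) A short list is enough.** The third factor of $L$ above pays for a union bound over all positions. If we can list the $\operatorname{poly}(K)$ positions that matter, (T) costs only $O(L^2\log K/\alpha^2)$.

**(2) A position can matter without being visible at any one scale.** A deviation of size $\alpha$ may consist of $L$ terms of size $\alpha/L$ in (1). This takes only $O(L)$ pieces.

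The challenge is to locate all such deviations at once. Each may use different scales, and its terms may have both signs.

## 3 Fold-Tree

### 3.1 Design Rationale

Suppose a deviation accumulates at a point $x$. Delete all but $m$ bits of every value. The shortened distribution should retain a deviation of about $\alpha m/L$. The ordinary tree finds it at cost $m^3/(\alpha m/L)^2=mL^2/\alpha^2$.

The collector now knows a set on which the deviation is about $\alpha m/L$, and it comes from values near $x$. In a second round, users in this set report their original prefixes. By (H), this reveals the missing bits at cost $L/(\alpha m/L)^2$.

The two costs balance at $m=L^{1/3}$, giving $L^{7/3}$. Solving the shortened problem recursively gives $\gamma_r=\gamma_{r-1}/(2+\gamma_{r-1})$.

Deletion can fail, because the retained terms may cancel. We show that this is likely only when the squares of the terms have a large sum. In that case a cheap scan detects one of them.

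### 3.2 Workflow of Fold-Tree

**Phase 1: Coarse PL Fitting (round 1).** Compute a rough fit $\hat p\in\mathcal P_K$. The rest of the protocol estimates the residual $h=p-\hat p$.

**Phase 2: Folding and Scanning (rounds 1 to $r-1$).** Shorten the values at several sampling rates. Treat the lowest rate recursively, and the other rates by a scan.

**Phase 3: Unfolding (round $r$).** Recover the original positions of the deviations found in Phase 2.

**Response to Range Queries.** Apply (T) to the resulting list.

### 3.3 Coarse PL Fitting

Use (T) to estimate the whole distribution function within $\alpha\sqrt L$. This costs $O(L^2/\alpha^2)$. Let $\hat p\in\mathcal P_K$ have the distribution function closest to this estimate in maximum norm.

**Lemma 1.** *If $p$ is within $\ell_1$ distance $K\alpha$ of $\mathcal P_K$, then $\|p-\hat p\|_1=O(K^2\sqrt L\,\alpha)$ with probability at least $0.9$.*

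Subtracting the known masses of $\hat p$ turns a histogram of $p$ into a histogram of $h$. The subtraction happens after the reports arrive, so Phase 1 needs no round of its own.

From now on we use only the fact that $\|h\|_1$ is small. Let $\lambda$ be a parameter, at least a large absolute constant, such that

$$L\le e^\lambda,\qquad\|h\|_1\le e^\lambda\alpha.\tag{2}$$

The goal is to estimate $\Phi$ within $\alpha$ on all strings, for an arbitrary set of marked positions. If $r=1$ or $L\le\lambda^8$, we apply (T) to all strings. Otherwise we proceed as follows.

### 3.4 Folding and Scanning

**Parameters.** Let $s=\lceil15\lambda\rceil$ and $t=10\lambda$. Every use of (H) or (T) below has failure probability $e^{-t}$. Append unmarked zero bits so that each value has $H$ blocks of $s$ bits, with $H$ a power of two. This multiplies $L$ by at most four, and we now write $L=Hs$.

Let $q_0=2^{-\kappa}$ be the least power of two satisfying

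$$q_0L\ge\max\{s,\ L^{1/(2+\gamma_{r-1})}\}.$$

Then $1\le\kappa\le2\lambda$ and $q_0\ge1/H$. Put $q_k=2^kq_0$ for $0\le k\le\kappa$, and set

$$a=\frac\alpha2,\qquad\theta=\frac a{100t\kappa},\qquad\eta=\frac\theta{8L},\qquad a_k=\frac a6\Big(2^{-k/2}+\frac1\kappa\Big),\qquad\beta_k=\frac{q_ka_k}5 .$$

Note that $\eta\le\beta_k/4$.

**Folding.** The collector publishes two random objects:

- *priorities* $U_1,\dots,U_H$, a uniformly random ordering of $1/H,2/H,\dots,1$;
- an independent uniform $s$-bit *tag* $\rho(z)$ for every string $z$.

Fold $k$ *keeps* block $i$ if $U_i\le q_k$. The folded value $\varphi_k(u)$ lists the kept blocks of $u$ in order. Each kept block $i$ is preceded by the tag $\rho(u_{\le(i-1)s})$ of the entire original prefix before it. Thus $\varphi_k(u)$ has $2q_kL$ bits.

A folded position is marked if it is a copy of a marked position. Tag positions are unmarked. Let $h_k$ be the image of $h$ under $\varphi_k$, and define $\Phi_k$ and $S_k$ as in Section 2.3. Then $\|h_k\|_1\le\|h\|_1$, and users can answer histograms of $h_k$ by folding their own values.

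**Recursion.** Run the $(r-1)$-round procedure on $h_0$, with accuracy $\beta_0/2$ and parameter $3\lambda$. Let $\mathcal K_0$ be the set of all strings of fold 0.

**Scanning.** This takes place in round 1. For every $1\le k\le\kappa$, every block $i$ and every position $l$ in block $i$, take a histogram in which $u$ has the label

$$\big(\text{the part of }\varphi_k(u)\text{ coming from blocks before }i,\ \ \rho(u_{\le l})\big).$$

Let $b_{k,i}=\theta\sqrt{q_{k-1}U_i}/s$, which is at least $8\eta$. Estimate the labels within $b_{k,i}/4$. Retain those whose estimate is at least $b_{k,i}/2$ in absolute value.

Let $\mathcal K_k$ consist of all prefixes of the first components of the retained labels. For $1\le k<\kappa$, use (T) to estimate $\Phi_k$ within $\beta_k/2$ on $\mathcal K_k$.

### 3.5 Unfolding

An *anchor* is a folded string that ends with a complete tag. Its *depth* is the length of the original prefix that this tag encodes. For each $0\le k<\kappa$, do the following.

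1. Call an anchor $v\in\mathcal K_k$ *certified* if, for some $w\succeq v$ in $\mathcal K_k$, the estimates of $\Phi_k(w)$ and $\Phi_k(v)$ differ by at least $2\beta_k$.
2. Select the certified anchors that have no certified proper extension, with one such $w$ for each. The corresponding sets $S_k(v,w)$ are disjoint.
3. Take one histogram, with accuracy $\beta_k/4$. If $\varphi_k(u)$ lies in a selected set whose anchor has depth $j$, the label of $u$ is $u_{\le j}$. Otherwise $u$ gets a dummy label.
4. Return the non-dummy labels whose estimate is at least $\beta_k/2$ in absolute value.

Let $\mathcal L$ consist of the empty string, all prefixes of returned strings, and the strings of $\mathcal K_\kappa$ with their tags erased. The last of these are original prefixes, since $q_\kappa=1$.

Use (T) to estimate $\Phi$ within $a$ on all strings that extend a member of $\mathcal L$ by at most $s$ bits. To answer at a string $x$, take its shortest prefix that ends at a block boundary and is not in $\mathcal L$, and output the estimate there. If there is no such prefix, output the estimate at $x$.

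### 3.6 Privacy and Performance Analysis

**Privacy Analysis.** Each user sends one OUE report, so Fold-Tree is $\epsilon$-LDP on every input.

**Error Analysis.** The procedure of Sections 3.4 and 3.5 has the following guarantee. Here $C$ denotes an absolute constant.

**Proposition 2.** *Let $0<\alpha\le1$ and assume (2). In $r$ rounds, at total cost at most $C^rL^2(L^{\gamma_r}+\lambda^8)/\alpha^2$, the procedure estimates $\Phi$ within $\alpha$ on all strings with probability at least $1-e^{-\lambda}$.*

Together with Lemma 1, this gives the upper bound.

**Theorem 3.** *Let $r\ge1$, $K\ge2$ and $0<\alpha\le1$. Suppose $p$ is within $\ell_1$ distance $K\alpha$ of $\mathcal P_K$. With probability at least $2/3$, Fold-Tree answers all ranges within $\alpha$, using $r$ rounds and at most*

$$\frac{C^r\,L^2\big(L^{\gamma_r}+\log^8(KL)\big)}{\alpha^2\epsilon^2}$$

*users.*

Appendix A contains the proofs.

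## 4 Lower Bound for Arbitrary Protocols

### 4.1 Hard Distributions

Let $\mu_w$ be the uniform distribution on $w$, let $\mu$ be the uniform distribution on the domain, and put $\psi_w=\mu_{w0}-\mu_{w1}$. With $n=\lfloor L/20\rfloor$ and $\xi=21\alpha/n$, define for $x\in\{0,1\}^n$

$$g_x=\sum_{j=1}^n(-1)^{x_j}\big(\psi_{x_{<j}0}-\psi_{x_{<j}1}\big),\qquad p_x=\mu+\xi g_x.\tag{3}$$

Each term raises the distribution function slightly near $x$. For most $x$, the total rise is of order $\alpha$.

The key property is that a bounded query has only a small response to $g_x$ for most $x$. A collector who knows $b$ bits about $x$ can obtain a response of order $1+b$, and no more. One round can therefore increase $1+b$ to at most about $M(1+b)^2$, where $M\approx N\alpha^2\epsilon^2/L^2$. After $r$ rounds the collector knows about $M^{2^r-1}$ bits, and it needs $\Omega(L)$.

### 4.2 The Round Hierarchy

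**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$, all $L\le K\le d$, all $0<\alpha\le d^{-1/2}$ and all $r\ge1$,*

$$N_r\ \ge\ \frac{c\,L^2}{\alpha^2\epsilon^2}\left(\frac{L^{\gamma_r}}r+\log\frac{2K}L\right).$$

The proof is in Appendix B. Combining the two theorems gives our main result.

**Corollary 5.** *Under the assumptions of Theorem 4:*

1. *If $r$ is fixed and $\log_2K\le L^{\gamma_r/8}$, then $N_r=\Theta\big(L^{2+\gamma_r}/(\alpha^2\epsilon^2)\big)$.*
2. *If $K\le L^{O(1)}$, then $(1+o(1))\log_2\log_2L$ rounds are necessary and sufficient to succeed with $L^2(\log L)^{O(1)}/(\alpha^2\epsilon^2)$ users.*
3. *If $K\ge d^{\Omega(1)}$, then $N_r=\Theta\big(L^3/(\alpha^2\epsilon^2)\big)$ for all $r$.*

*Proof.* Part 1 is immediate, and part 3 uses (T) for the upper bound. For part 2, the choice $r=\lceil\log_2\log_2L\rceil$ gives $L^{\gamma_r}=O(1)$ and $C^r=(\log L)^{O(1)}$. Conversely, $L^{\gamma_r}/r\le(\log L)^{O(1)}$ forces $2^r=\Omega(\log L/\log\log L)$. ∎

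## 5 Related Work

**Range Queries under LDP:** The closest work is PriPL-Tree [1], which supplies the model and the two-round design. Cormode, Kulkarni and Srivastava [2] analyzed hierarchical and wavelet methods. Edmonds, Nikolov and Ullman [4] proved a one-round lower bound for thresholds that grows as $\log^2d$. Aamand et al. [5] showed that a single quantile needs only $O(\log d/(\alpha^2\epsilon^2))$ users with interaction. They also noted the one-round gap between $\log^2d$ and $\log^3d$.

**Distribution Estimation:** Liu, Chang and Hu [6] determined the integrated squared error for smooth distribution functions under LDP. Afzali, Ashtiani and Sabato [7] use private prefix estimates for agnostic density learning. Lemma 1 is the standard argument that counts sign changes; see Chan et al. [8].

**Rounds of Interaction:** Joseph, Mao and Roth [9] separated successive numbers of rounds using pointer chasing. Acharya et al. [10] showed that interaction saves a logarithmic factor in sparse mean estimation. The exponent $1/(2^r-1)$ is familiar from parallel maximum finding, and appears in the upper bounds of Gopi et al. [11] for private hypothesis selection.

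**Borrowed Techniques:** Using known bits of a location to find further bits more cheaply comes from adaptive sparse recovery [12]. Bounding the information gained in a round by the information already held follows Price and Woodruff [13]. Our scan is a form of precision sampling [14], and linking pieces of a string by hashes is used for heavy hitters [15]. The map $f\mapsto\langle g_x,f\rangle$ is a dyadic shift in the sense of Petermichl [16]. Its tail bound below is the John–Nirenberg argument [17].

## 6 Conclusion

For PL distributions with between $\log_2 d$ and polylogarithmically many pieces, we determined the cost of answering all ranges in every fixed number of rounds. The second round of a design such as PriPL-Tree can save a factor $(\log d)^{2/3}$, and each further round saves another power of $\log d$.

These results are asymptotic and concern the worst range. They do not predict the average errors measured in [1], and we have not optimized constants. Two cases remain unresolved here: $K<\log_2d$, and the exact power of $\log K$ when $K$ lies between the regimes of Corollary 5.

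## Appendix A: Error Analysis of Fold-Tree

### A.1 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Choose $p^*\in\mathcal P_K$ with $\|p-p^*\|_1\le K\alpha$, and put $\Delta=\alpha\sqrt L+K\alpha$. When (T) succeeds, the distribution functions of $p^*$ and $\hat p$ are both within $\Delta$ of the estimate. So $\hat p-p^*$ has absolute mass at most $4\Delta$ on any range where its sign is constant. It has at most $2K$ affine pieces, so $4K$ such ranges cover the domain. Hence $\|p-\hat p\|_1\le16K\Delta+K\alpha$. ∎

*Proof of Theorem 3.* Condition on a fit $\hat p$ satisfying Lemma 1. It is independent of all other users and of the public randomness, and the round-1 labelings do not depend on it. Mark all positions, and apply Proposition 2 with accuracy $\alpha/2$ and $\lambda=O(\log(KL))$. Adding the distribution function of $\hat p$ estimates that of $p$ within $\alpha/2$. Each range mass is a difference of two such values. ∎

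### A.2 Tags and Priorities

Call a string $z$ *heavy* if $|h|(z)>\eta$. A *bucket* is the set of strings with a given length and a given tag. Its *owner* is a member with the largest $|h|$-mass.

**Lemma 6.** *Except with probability $4e^{-3\lambda}$, the non-owners in each bucket have total $|h|$-mass at most $\eta$. In particular, every heavy string owns its bucket.*

*Proof.* For a fixed length, sum $|h|(z)\,|h|(z')$ over ordered pairs $z\ne z'$ with equal tags. The expectation is at most $2^{-s}\|h\|_1^2$. For large $\lambda$ we have $\eta\ge e^{-2\lambda}\alpha$. By Markov's inequality, the sum is at most $\eta^2$ for all lengths, except with probability $L2^{-s}e^{6\lambda}\le4e^{-3\lambda}$.

A bucket of mass $m$ whose owner has mass $m_1$ contributes at least $m(m-m_1)\ge(m-m_1)^2$ to the sum. So $m-m_1\le\eta$. ∎

Given reals $X_1,\dots,X_H$, call an index $i$ *$q$-loud* if $X_i^2\ge qU_i\theta^2$. The next lemma says that sampling is accurate unless some index is loud.

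**Lemma 7.** *Fix $X_1,\dots,X_H$, a set $J$ of indices and a rate $q=q_k$. Except with probability $2e^{-t}$, either $J$ contains a $q$-loud index or*

$$\Big|\sum_{i\in J,\ U_i\le q}X_i-q\sum_{i\in J}X_i\Big|\le6tq\theta .$$

*Proof.* Put $y_i=X_i^2/(q\theta^2)$, so that $i$ is loud exactly when $U_i\le y_i$.

Suppose first that $\sum_Jy_i\ge t+1$. We may assume every $y_i<1$ on $J$, since otherwise some index is always loud. Reveal the priorities on $J$ in decreasing order of $y_i$. If no earlier index was loud, all priorities at most $y_i$ are still unused. So $i$ is loud with conditional probability at least $y_i-1/H$. The probability that no index is loud is therefore at most $\exp(1-\sum_Jy_i)\le e^{-t}$.

Otherwise $\sum_JX_i^2\le2tq\theta^2$. Call $i\in J$ *big* if $|X_i|>q\theta$. A big index that is kept is loud. So when no index is loud, the big indices contribute only to the second sum, and their contribution is at most

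$$q\sum_{i\text{ big}}|X_i|\le\frac1\theta\sum_JX_i^2\le2tq\theta .$$

Now replace the big terms, and the terms outside $J$, by zero. The kept terms are $qH$ draws without replacement. For draws with replacement, the variance of their sum would be at most $V=2tq^2\theta^2$, and each centered term at most $b=2q\theta$ in absolute value. Bernstein's inequality bounds the deviation by $\sqrt{2Vt}+bt=4tq\theta$, except with probability $2e^{-t}$. The same bound holds without replacement, because the moment generating function can only decrease [18, Theorem 4]. ∎

### A.3 Proof of Proposition 2

We use induction on $r$. When $r=1$ or $L\le\lambda^8$, the claim follows from (T). Assume that neither holds.

**Targets.** Call a string $v$ a *target* if it ends at a block boundary and $|\Phi(w)-\Phi(v)|\ge a$ for some $w\succeq v$. It suffices to show that $\mathcal L$ contains every target. Then replacing a query by its shortest unlisted block prefix costs less than $a$, and the estimate there errs by at most $a$.

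A target has $|h|(v)\ge a$, so there are at most $2e^\lambda H$ targets. For each target, fix a witness $w$. If $w$ has a prefix that is not heavy, cut $w$ at the shortest such prefix. This changes $\Phi(w)$ by at most $\eta$. Then append zeros to obtain a full string $x$, which does not change $\Phi$.

Let $X_i$ be the contribution of block $i$ to $\Phi(x)$, and write $|v|=i_0s$. We have

$$\Big|\sum_{i>i_0}X_i\Big|\ge a-\eta,\qquad\text{and}\qquad x_l=1\ \Rightarrow\ x_{<l}\text{ is heavy}.\tag{4}$$

These choices do not depend on the tags or priorities.

**The good event.** Assume all of the following:

- The conclusion of Lemma 6 holds.
- The conclusion of Lemma 7 holds for every target, every rate and every interval of blocks. There are at most $2e^{5\lambda}$ such triples.
- All uses of (H) and (T) at this level of the recursion succeed. There are at most $e^{3\lambda}$ of them.
- The recursive call succeeds. Its hypothesis (2) holds with parameter $3\lambda$, because $\beta_0/2\ge e^{-2\lambda}\alpha$.

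When its histogram succeeds, a retained or returned label has $|h|$-mass at least $\eta$. Each histogram therefore yields at most $e^{3\lambda}$ labels, and every set passed to (T) has size $e^{O(\lambda)}$. Each such set is independent of the reports that this use of (T) relies on. The total failure probability is at most $e^{-\lambda}$.

Fix a target $v$ and its string $x$. We prove three claims.

**Claim A (folding preserves block sums).** *If fold $k$ keeps block $i$, then the contribution of this block to $\Phi_k(\varphi_k(x))$ is within $\eta$ of $X_i$.*

If the block has no marked 1, both quantities are zero. Otherwise $z=x_{\le(i-1)s}$ is heavy by (4), so it owns its bucket. The folded contribution is the $h$-mass of a set of original values whose prefixes all lie in this bucket. The part of that set inside $z$ is exactly the set defining $X_i$. The rest has $|h|$-mass at most $\eta$.

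**Claim B (scanning detects loud blocks).** *If $k\ge1$ and $i$ is $q_{k-1}$-loud, then $\mathcal K_k$ contains the part of $\varphi_k(x)$ coming from blocks before $i$.*

Since $|X_i|\ge sb_{k,i}$, some position $l$ in block $i$ has $|h(z)|\ge b_{k,i}$, where $z=x_{<l}0$. So $z$ owns its bucket. All values in $z$ have the same label, whose first component is the required string. Other values with this label have total $|h|$-mass at most $\eta\le b_{k,i}/8$. The estimate is thus at least $5b_{k,i}/8$ in absolute value, and the label is retained.

**Claim C (unfolding recovers prefixes).** *Let $k<\kappa$, and let $v'\preceq w'\preceq\varphi_k(x)$ with $v',w'\in\mathcal K_k$. Suppose that $v'$ is an anchor of depth $j$, that $x_{\le j}$ is heavy, and that $|\Phi_k(w')-\Phi_k(v')|\ge3\beta_k$. Then some returned string extends $x_{\le j}$.*

The anchor $v'$ is certified, so some selected anchor $v''$ extends or equals it. The selected set of $v''$ has $h_k$-mass at least $\beta_k$ in absolute value. Its preimage lies in the bucket specified by the last tag of $v''$.

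Let $z$ own this bucket. The label $z$ has mass at least $\beta_k-\eta\ge3\beta_k/4$ in absolute value. So $z$ is heavy and is returned. Some value in $z$ folds to an extension of $v'$, which gives $\rho(z_{\le j})=\rho(x_{\le j})$. Both of these prefixes are heavy, so they are equal.

**Every target is listed.** For $0\le k<\kappa$, let $\ell_k$ be the last $q_k$-loud index greater than $i_0$, or $i_0$ if there is none. Then $\ell_0\ge\ell_1\ge\dots\ge\ell_{\kappa-1}$.

If $\ell_{\kappa-1}>i_0$, then Claim B with $k=\kappa$ gives $v\in\mathcal L$. So assume $\ell_{\kappa-1}=i_0$, and define

$$J_0=\{i:\ell_0<i\le H\},\qquad J_k=\{i:\ell_k<i<\ell_{k-1}\}\quad(1\le k<\kappa).$$

The interval $J_k$ has no $q_k$-loud index. The only indices above $i_0$ left uncovered are those $\ell_{k-1}$ with $\ell_{k-1}>\ell_k$. Such an index $i$ is not $q_k$-loud, so $|X_i|\le\theta$. By (4),

$$\sum_{k<\kappa}\Big|\sum_{i\in J_k}X_i\Big|\ \ge\ a-\eta-\kappa\theta\ \ge\ \frac{3a}4\ >\ \sum_{k<\kappa}a_k .$$

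Choose $k$ with $|\sum_{J_k}X_i|\ge a_k$. Fold $k$ keeps $q_kH$ blocks. By Lemma 7 and Claim A, the kept blocks of $J_k$ contribute to $\Phi_k(\varphi_k(x))$ an amount whose absolute value is at least

$$q_k(a_k-6t\theta-H\eta)\ \ge\ 0.6\,q_ka_k=3\beta_k .$$

Let $v'$ be the prefix of $\varphi_k(x)$ ending at the tag of the first kept block of $J_k$. Let $w'$ be the prefix ending with the last kept block of $J_k$. Both lie in $\mathcal K_k$. This is trivial for $k=0$, and follows from Claim B with $i=\ell_{k-1}$ for $k\ge1$.

The depth $j$ of $v'$ is at least $|v|$. The contribution above is nonzero, so $x$ has a 1 after position $j$, and $x_{\le j}$ is heavy by (4). Claim C now gives $v\in\mathcal L$.

**Cost.** There are four contributions, and all implied constants are absolute.

*Recursion.* The length is $2q_0L$, and the accuracy is $\beta_0/2\ge q_0\alpha/120$. Since $\gamma_r=\gamma_{r-1}/(2+\gamma_{r-1})$, we have $(2q_0L)^{\gamma_{r-1}}=O(L^{\gamma_r}+\lambda)$. The cost is $O(C^{r-1})\,L^2(L^{\gamma_r}+\lambda^8)/\alpha^2$.

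*Unfolding.* Each histogram has at most $2^{L+1}$ labels, and $\beta_k\ge2^{k/2}q_0a/30$. The total cost is

$$\sum_kO\Big(\frac L{\beta_k^2}\Big)=O\Big(\frac{L^3}{(q_0L)^2\alpha^2}\Big)=O\Big(\frac{L^{2+\gamma_r}}{\alpha^2}\Big).$$

*Scanning.* Labels in fold $k$ have $O(q_kL)$ bits, and $t\le q_kL$. One position of block $i$ therefore costs $O(Ls^2/(\theta^2U_i))$. Since $\sum_i1/U_i=O(H\lambda)$, the total is $O(\kappa L^2s^2\lambda/\theta^2)=O(L^2\lambda^8/\alpha^2)$.

*Trees.* Fold $k\ge1$ costs $O((q_kL)^2\lambda/\beta_k^2)=O(L^2\lambda\kappa^2/\alpha^2)$. The final use of (T) costs $O(L^2\lambda/\alpha^2)$.

Summing these and taking $C$ large enough closes the induction. The recursion occupies rounds $1$ to $r-1$, unfolding occupies round $r$, and all other reports are collected in round 1. ∎

## Appendix B: Proof of Theorem 4

### B.1 Properties of the Hard Distributions

The function $g_x$ has total mass zero and at most $5n$ constant pieces. Also $|g_x(u)|\le2^{n+2}/d$. So $p_x\in\mathcal P_K$ for large $d$.

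The cumulative sum of $\psi_w$ is a tent of height 1 supported on $w$. Let $G_x$ be the cumulative sum of $g_x$, and let $y_x$ be the midpoint of the range $x$. Then $G_x(y_x)$ is the sum of the tents on $x_{\le1},\dots,x_{\le n}$, evaluated at $y_x$. The $j$-th tent is at least $1/2$ there if $x_{j+1}\ne x_{j+2}$.

Call $x$ *typical* if this happens for at least $2n/5$ indices $j\le n-2$. A uniform $x$ is typical with probability $1-o(1)$.

If $x'$ differs from $x$ within the first $m=\lfloor n/10\rfloor$ bits, then all terms of $G_{x'}(y_x)$ after the $m$-th vanish. So for typical $x$ and such $x'$,

$$G_x(y_x)\ge n/5,\qquad\xi\big(G_x(y_x)-G_{x'}(y_x)\big)\ge\xi n/10>2\alpha.\tag{5}$$

**Lemma 8.** *Let $|f|\le1$ and $b\ge0$. Let $\pi$ be a measure on $\{0,1\}^n$ with total mass at most 1 and $\pi(x)\le e^b2^{-n}$ for all $x$. Then $\sum_x\pi(x)\langle g_x,f\rangle^2=O((1+b)^2)$.*

*Proof.* For uniform $x$, the partial sums of $\langle g_x,f\rangle$ form a martingale. At the node $w$, its increment is $\pm c_w$, where $c_w=\langle\psi_{w0}-\psi_{w1},f\rangle$ and $|c_w|\le4$.

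Along a uniformly random path, the averages $\langle\mu_w,f\rangle$ also form a martingale. It is bounded by 1 and has increments $\pm\langle\psi_w,f\rangle/2$. So from any node, the expected remaining sum of $\langle\psi_w,f\rangle^2$ is at most 4. Moreover,

$$c_w^2\le4\cdot\tfrac12\big(\langle\psi_{w0},f\rangle^2+\langle\psi_{w1},f\rangle^2\big).$$

The first martingale therefore has remaining variance at most 16 from every node. By Kolmogorov's inequality, it ever moves by 8 from its current value with probability at most $1/4$. When it first does so, it has moved by less than 12.

Restarting at these times shows that $|\langle g_x,f\rangle|\ge12j$ has uniform probability at most $4^{-j}$, for every integer $j\ge0$. The $\pi$-measure of this event is at most $\min(1,e^b4^{-j})$. Summing over $j$ gives the claim. ∎

Fix a successful protocol with $N$ users. Put $M=C_1N\epsilon^2\xi^2$, where $C_1$ is a large absolute constant. We must show that $M=\Omega(\log(2K/L))$ and $M=\Omega(L^{\gamma_r}/r)$.

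Given the public randomness, the probability of a transcript under $p$ is the product over users of $\langle p,k\rangle$, with $k$ as in Section 2.1. For any distribution $p'$, the function $k/\langle p',k\rangle$ takes values in $[e^{-\epsilon},e^\epsilon]$, and so is within $2\epsilon$ of 1.

### B.2 Any Number of Rounds

Let $R$ be the largest power of two that is at most $\min\{4K/L,\ d^{1/4}\}$. Then $R\ge4$ and $\log R=\Omega(\log(2K/L))$.

Split the domain into $R$ equal ranges. In range $i$, place a compressed copy $g^i$ of $g_{x^i}$ with the same masses, where the $x^i$ are independent uniform typical strings. Put

$$p=\mu+\xi\sum_{i=1}^Rg^i,\qquad p^i=p-\xi g^i .$$

These have at most $5nR\le K$ pieces. They are nonnegative because $\xi R2^{n+2}\le1$ for large $d$. Let $P$ and $P^i$ be the corresponding transcript laws.

By (5), the distribution functions of $p^1,\dots,p^R$ are pairwise more than $2\alpha$ apart. So the events $A_i$ that the output is accurate for $p^i$ are disjoint, and $P^i(A_i)\ge2/3$. Data processing and Jensen's inequality give

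$$\frac1R\sum_i\mathrm{KL}(P^i\|P)\ \ge\ \frac2{3R}\sum_i\ln\frac1{P(A_i)}-\ln2\ \ge\ \frac23\ln R-\ln2\ \ge\ \frac16\ln R .$$

We now bound these divergences from above. The ratio $P/P^i$ is the product over users of $1+W$, where $W=\xi\langle g^i,f\rangle$ and $f=k/\langle p^i,k\rangle-1$. Each factor is the likelihood ratio for changing the distribution of one user alone. So $W$ has mean zero under $P^i$.

Since $1+W\ge1/e$, we have $-\ln(1+W)\le-W+4W^2$. The law of $f$ under $P^i$ does not depend on $x^i$. Averaging over $x^i$ and applying Lemma 8 with $b=1$ gives $\mathbb E\,\mathrm{KL}(P^i\|P)\le M$. Hence

$$M\ge\tfrac16\ln R.\tag{6}$$

### B.3 A Given Number of Rounds

Draw $X$ uniformly from $\{0,1\}^n$, and give the users samples from $p_X$.

**One round.** Fix a transcript of the first $i$ rounds. Let $Q_x$ and $Q_\mu$ be the conditional laws of the next round under $p_x$ and $\mu$. Both are products over users.

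For one user, let $k$ be the likelihood of the past replies, and let $k_z$ also include the next reply $z$. Put $f=k/\langle\mu,k\rangle-1$ and $f_z=k_z/\langle\mu,k_z\rangle-1$. The ratio of the two conditional probabilities of $z$ is

$$\frac{1+\xi\langle g_x,f_z\rangle}{1+\xi\langle g_x,f\rangle}.$$

The denominator is at least $1/e$. Bounding KL by $\chi^2$, this user contributes at most $e^2\xi^2\,\mathbb E_z\langle g_x,f_z-f\rangle^2$ to $\mathrm{KL}(Q_x\|Q_\mu)$. Here $z$ is drawn under $Q_\mu$, so its law does not depend on $x$. Also $|f_z-f|\le4\epsilon$. For every $\pi$ as in Lemma 8, it follows that

$$\sum_x\pi(x)\,\mathrm{KL}(Q_x\|Q_\mu)\le M(1+b)^2.\tag{7}$$

**Growth of the posterior.** Let $D_i$ be $2^n$ times the posterior probability of the true $X$ after $i$ rounds, so that $D_0=1$. Let $Z$ denote the messages of round $i+1$, and let $\bar Q$ be the posterior mixture of the laws $Q_x$. Bayes' rule gives

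$$D_{i+1}=D_i\cdot\frac{Q_X(Z)}{Q_\mu(Z)}\cdot\frac{Q_\mu(Z)}{\bar Q(Z)} .$$

The last factor has expectation at most 1. For the middle factor, apply (7) to the posterior restricted to points of mass at most $e^b2^{-n}$. The negative part of a log-likelihood ratio has expectation at most 1, so

$$\mathbb E\Big[\mathbf 1\{D_i\le e^b\}\,\ln_+\frac{Q_X(Z)}{Q_\mu(Z)}\Big]\le M(1+b)^2+1 .$$

Put $\delta=1/(20r)$ and $B=4\max(M,1)/\delta$, and apply Markov's inequality to both factors. Outside an event of probability $2\delta$, the bound $\ln D_i\le b$ implies

$$1+\ln D_{i+1}\ \le\ 1+b+\ln\frac1\delta+\frac{M(1+b)^2+1}\delta\ \le\ B(1+b)^2 .$$

Starting from $b=0$, we obtain $1+\ln D_r\le B^{2^r-1}$ with probability at least $0.9$.

**Conclusion.** By (5), the typical strings $x$ for which a given output is accurate all share their first $m$ bits. They form at most a $2^{-m}$ fraction of $\{0,1\}^n$. If $B^{2^r-1}\le n/20$, the success probability is therefore at most

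$$0.1+\Pr[X\text{ is not typical}]+e^{n/20}\,2^{-\lfloor n/10\rfloor}=0.1+o(1).$$

This is a contradiction for large $d$. Hence $\max(M,1)\ge(n/20)^{\gamma_r}/(80r)$.

By (6), $M$ is bounded below by a positive constant, so $M=\Omega(L^{\gamma_r}/r)$. Since $M=\Theta(N\alpha^2\epsilon^2/L^2)$, this bound and (6) prove Theorem 4. ∎
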